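# Compression Is Cheaper Than Client Sampling: Optimal Rates for Federated Learning with Star-Cocoercive Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated method can cut its upload by a factor $\lambda$ by compressing every message, or by contacting each client once in $\lambda$ rounds. The accelerated rate of Grudzień, Malinovsky and Richtárik (2023b) charges the same price for both. We ask whether the two prices are really equal on the class of problems to which their argument applies, namely star-cocoercive operators. They are not. We give a Local Training method that supports arbitrary unbiased compressors and arbitrary participation probabilities, and we prove a matching lower bound for linear-span protocols. For $M$ clients, cohort size $C$, compression variance $\omega$ and a large condition number $\kappa$, the optimal number of rounds is
$$\Theta\left(\left(\sqrt{\frac{M\kappa}{C}}+\frac{(1+\omega)\sqrt{M\kappa}}{C}\right)\log\frac1\varepsilon\right).$$
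The first term improves on the known bound by a factor $\sqrt{1+\omega}$. Thus $\sqrt M$-fold compression costs only a constant factor in rounds, while $\sqrt M$-fold sampling costs $M^{1/4}$. The characterization extends to client-specific parameters and gives optimal importance sampling for every cohort size.

## 1 Introduction

In Federated Learning, a server trains a model on data held by $M$ clients, and communication is the main expense. The usual goal is to minimize $\frac1M\sum_m f_m$. When the $f_m$ are strongly convex, their strong convexity can be moved to the server. The optimality condition then reads
$$\text{find }x^\star\in\mathcal H\quad\text{such that}\quad \mu x^\star+\sum_{m=1}^M G_m(x^\star)=0. \tag{1}$$
Here $\mathcal H$ is a real Hilbert space, $\mu>0$, and only client $m$ can evaluate $G_m$.

We study (1) without requiring the $G_m$ to be gradients, which also covers federated games and minimax problems. We assume only that $G_m$ is $1/L_m$-cocoercive *with respect to the solution* (Assumption 1). We write $\kappa=\sum_mL_m/\mu$.

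Rates in Sections 1 and 2 refer to equal $L_m$, uniform cohorts of size $C$, and independent unbiased compressors with variance $\omega$. They omit the factor $\log(1/\varepsilon)$.

### 1.1 Local Training

Local Training (LT) lets a client take several steps between communications. ProxSkip (Mishchenko et al., 2022) showed that LT reduces the number of rounds from $\kappa$ to $\sqrt\kappa$. Zhang et al. (2024) extended this to star-cocoercive operators, with full participation and no compression. On this class momentum cannot replace LT: one evaluation per round forces $\Omega(\kappa)$ rounds (see Theorem 5.3).

Other work on operators treats serial resolvent methods (Sadiev et al., 2024), finite-sum oracle complexity (Zhou, 2026) and stochastic federated oracles (Novoselov et al., 2026).

### 1.2 Client Sampling

Under Client Sampling (CS), only a random cohort works in each round. The method 5GCS (Grudzień et al., 2023a) combines CS with LT in $M/C+\sqrt{M\kappa/C}$ rounds.

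The lower bound of Woodworth and Srebro (2016) counts oracle calls, so it yields only $(M+\sqrt{M\kappa})/C$ rounds. For gradients, minibatch Katyusha needs just $(M+\sqrt{M\kappa})/C+\sqrt\kappa$ iterations, with occasional full passes (Allen-Zhu, 2017; Qian et al., 2021).

### 1.3 Communication Compression

Under Communication Compression (CC), clients upload randomized summaries of their updates. For gradients, ADIANA (Li et al., 2020) needs $\omega+(1+\omega/\sqrt M)\sqrt\kappa$ rounds. This bound and its optimality are due to He et al. (2023). The guarantee for the LT method LoCoDL (Condat et al., 2025) contains an additional term $\sqrt{\omega\kappa}$.

For star-cocoercive operators, DIANA-SGDA (Beznosikov et al., 2023) needs $\omega+(1+\omega/M)\kappa$ rounds.

### 1.4 Combining the Three

The closest work is that of Grudzień et al. (2023b), whose method 5GCS-CC uses LT, CS and CC together. Their Corollary 4.2 gives a rate of order
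$$\lambda+\sqrt{\lambda\kappa}+\lambda\sqrt{\kappa/M},\qquad \lambda:=(1+\omega)\frac MC. \tag{2}$$
They state it for gradients. However, when the local subproblems are solved exactly, their proof uses only the cocoercivity inequality between a local iterate and $x^\star$. Read in this way, (2) is the best rate we know for problem (1) with CS and CC.

## 2 Contributions

In (2), compression and sampling enter only through the product $\lambda$. The two momentum rates above also coincide as functions of $\lambda$. This suggests a question.

> *For problem (1), is a client that compresses $\lambda$-fold worth the same as a client that participates once in $\lambda$ rounds?*

We show that the first client is worth more, and we determine by how much.

- **A faster method.** Our method 5GCS-2D replaces $\sqrt{\lambda\kappa}$ in (2) by $\sqrt{M\kappa/C}$. It uses finitely many explicit local steps and needs neither monotonicity nor continuity. For $C=M$ it attains the rate of ADIANA on a much larger class.

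- **A lower bound on rounds times downloads.** If a linear-span protocol runs for $n$ rounds and each client receives fewer than $k$ vectors, then constant accuracy requires $nk=\Omega(\kappa)$. This holds for fixed, deterministic operators, even with unlimited local computation and unlimited uploads. Hence the term $\sqrt{M\kappa/C}$ cannot be removed.

- **The optimal rate for heterogeneous clients.** In the ill-conditioned regime, the two bounds match up to absolute constants for client-specific $L_m$, $\omega_m$ and participation probabilities, provided no $L_m$ exceeds the sum of the others. This gives optimal importance sampling for every $C$. Grudzień et al. (2023b) derived sampling probabilities only for $C=1$.

| Result for star-cocoercive operators | CS | CC | Rounds |
|---|---|---|---|
| DIANA-SGDA | no | yes | $\lambda+\kappa+\lambda\kappa/M$ |
| Zhang et al. (2024) | no | no | $\sqrt\kappa$ |
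| 5GCS-CC, exact local solutions | yes | yes | $\lambda+\sqrt{(1+\omega)M\kappa/C}+\lambda\sqrt{\kappa/M}$ |
| **5GCS-2D** | yes | yes | $\lambda+\sqrt{M\kappa/C}+\lambda\sqrt{\kappa/M}$ |
| **Lower bound** (large $\kappa$) | yes | yes | $\sqrt{M\kappa/C}+\lambda\sqrt{\kappa/M}$ |

## 3 Preliminaries

### 3.1 Method's description

Client $m$ participates with probability $p_m$, and its compressor $\mathcal Q_m$ has variance $\omega_m$. Put
$$\lambda_m:=\frac{1+\omega_m}{p_m},\qquad \lambda_{\max}:=\max_m\lambda_m .$$

In 5GCS-CC each client has one dual variable. It both corrects local drift and serves as the reference point for compression. Since the server must track it, it can move only at the speed of the compressed channel.

We give these two roles to two duals. The *private* dual $w_m$ corrects drift and is updated without compression. The *public* dual $u_m$ is the reference point for compression. A weak pull keeps them close.

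**Algorithm 1 (5GCS-2D).** Choose $\gamma>0$ and integers $K_m\ge1$. Set $r_m=2K_m/L_m$ and $c_m=52\gamma\lambda_m$. Start from $x^0=g^0=u_m^0=w_m^0=0$. In round $t=0,1,\dots$:

1. A cohort $S^t$ is drawn, and the server sends it $\hat x^t=(x^t-\gamma g^t)/(1+\gamma\mu)$.
2. Each $m\in S^t$ sets $z_0=0$ and computes, for $k=0,\dots,K_m-1$,
$$a_k=G_m(\hat x^t-z_k),\qquad s_k=z_k+\tfrac2{L_m}(a_k-w_m^t),\qquad z_{k+1}=\big(1-\tfrac1{K_m}\big)s_k .$$
Let $\bar u_m$ be the average of the $a_k$, and $\zeta_m$ the average of the $s_k$.
3. Each $m\in S^t$ uploads $q_m=\mathcal Q_m(\bar u_m-u_m^t)$ and sets
$$u_m^{t+1}=u_m^t+\frac{q_m}{1+\omega_m},\qquad w_m^{t+1}=w_m^t+\frac{\zeta_m-c_m(\bar u_m-u_m^t)}{8r_m}.$$
The other clients keep their duals unchanged.
4. The server, which maintains $\sum_mu_m^t$, sets
$$g^{t+1}=\sum_{m=1}^Mu_m^t+\sum_{m\in S^t}\frac{q_m}{p_m},\qquad x^{t+1}=\hat x^t-\gamma(g^{t+1}-g^t).$$

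Several ingredients are borrowed. The server step is that of 5GCS, with an optimistic predictor in the style of Popov (1980). The update of $u_m$ is that of DIANA (Mishchenko et al., 2019). The pull between the duals is an analogue of Katyusha's negative momentum. Averaging the local steps follows gradient sliding (Lan, 2016).

### 3.2 Assumptions

**Assumption 1 (Star-cocoercivity).** Problem (1) has a solution $x^\star$. With $u_m^\star=G_m(x^\star)$ and $L_m>0$,
$$\langle G_m(y)-u_m^\star,\,y-x^\star\rangle\ge\frac1{L_m}\|G_m(y)-u_m^\star\|^2\qquad\text{for all }y\in\mathcal H\text{ and all }m. \tag{3}$$

Gradients of convex $L_m$-smooth functions satisfy (3); our $L_m$ is the $L_{F,m}$ of Grudzień et al. (2023b). The assumption also covers the deterministic setting of Zhang et al. (2024), as shown in Appendix A.

**Assumption 2 (Sampling).** The cohorts are i.i.d., $p_m=\Pr(m\in S^t)>0$, and
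$$\mathbb E\Big\|\sum_{m\in S^t}\frac{a_m}{p_m}-\sum_{m=1}^Ma_m\Big\|^2\le\sum_{m=1}^M\frac{\|a_m\|^2}{p_m}\qquad\text{for all }a_1,\dots,a_M\in\mathcal H .$$

This is a case of the weighted AB inequality used by Grudzień et al. (2023b). It holds for independent sampling, uniform sampling, and Multisampling with repeated draws merged (Appendix A).

**Assumption 3 (Compression).** For all $v$, we have $\mathbb E\mathcal Q_m(v)=v$ and $\mathbb E\|\mathcal Q_m(v)-v\|^2\le\omega_m\|v\|^2$. Every call uses fresh, independent randomness.

We measure accuracy relative to
$$\mathcal E^0:=\mu\|x^\star\|^2+\sum_m\frac{\|u_m^\star\|^2}{L_m}.$$
The complexity is governed by
$$T_{\rm up}:=\max_m\lambda_m\sqrt{\frac{L_m}\mu},\qquad T_{\rm down}:=\sqrt{\sum_m\frac{L_m}{p_m\mu}},\qquad T_*:=\max\{\lambda_{\max},T_{\rm up},T_{\rm down}\}.$$
Note that $T_{\rm down}$ depends on the sampling but not on the compression.

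## 4 Communication Compression

We begin with the guarantee for Algorithm 1.

**Theorem 4.1.** Let Assumptions 1–3 hold. Suppose that $\gamma\sum_mL_m/K_m\le1/112$, and that $K_m\ge832\gamma\lambda_mL_m$ for all $m$. Define
$$\Psi^t:=\frac1\gamma\|x^t-x^\star\|^2+4\gamma\Big\|g^t-\sum_mw_m^t\Big\|^2+\sum_m\Big(\frac{8r_m}{p_m}\|w_m^t-u_m^\star\|^2+c_m\lambda_m\|u_m^t-u_m^\star\|^2\Big).$$
Then $\mathbb E\Psi^T\le(1-\rho)^T\Psi^0$, where
$$\frac1\rho:=\max_m\max\Big\{1+\frac1{2\gamma\mu},\ 12\lambda_m,\ \frac{16K_m}{p_m},\ 156\gamma\lambda_m^2L_m\Big\}.$$

The next corollary gives the number of rounds, with optional limits on local work.

**Corollary 4.2.** Suppose client $m$ may evaluate $G_m$ at most $\bar K_m\in\{1,2,\dots,\infty\}$ times per round. Put
$$T_{\rm loc}:=\sum_m\frac{L_m}{\mu\bar K_m},\qquad \bar T:=\max\Big\{T_*,\ T_{\rm loc},\ \max_m\frac{\lambda_mL_m}{\mu\bar K_m}\Big\}.$$
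Choose $\gamma=1/(832\mu\bar T)$ and $K_m=\min\{\bar K_m,\lceil p_m\bar T\rceil\}$. Then $\mu\,\mathbb E\|x^T-x^\star\|^2\le\varepsilon\mathcal E^0$ whenever
$$T\ge417\,\bar T\log\frac1\varepsilon .$$
Without limits on local work, $\bar T=T_*$.

A compressed client still hears every broadcast, while an absent client does not. Restoring the missed broadcasts removes the difference between them.

**Corollary 4.3.** Consider independent sampling. Suppose that a returning client may download the broadcasts it missed, and that local work is not limited. Then $\mathcal O\big((\lambda_{\max}+T_{\rm up}+\sqrt\kappa)\log\frac1\varepsilon\big)$ rounds suffice, still with one compressed upload per participation.

## 5 General Client Sampling

We now show that $T_{\rm down}$ is unavoidable when absent clients receive nothing.

In a **linear-span protocol**, the server and each client hold a subspace of $\mathcal H$, initially $\{0\}$. Each subspace is the span of the vectors that its holder has received or computed. In a round:

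1. The server sends each participating client one vector from its subspace.
2. The client evaluates $G_m$ finitely many times at points of its own growing subspace.
3. The client uploads $\mathcal Q_m(v)$ for some $v$ in its subspace.

The output lies in the server's subspace. All scalar coefficients are arbitrary and may even depend on the instance. Algorithm 1 is such a protocol.

**Theorem 5.1.** Let $n,J,k_1,\dots,k_M$ be positive integers such that
$$\sum_m\frac{L_m}{k_m}\ge5000\,\mu n\qquad\text{and}\qquad\sum_m\frac{L_m}{k_m}\ge2\max_m\frac{L_m}{k_m}. \tag{4}$$
There is a finite-dimensional instance satisfying Assumption 1, with $x^\star\neq0$, that has the following property. Take any uncompressed linear-span execution consisting of $J$ epochs of $n$ rounds, in which each client $m$ receives fewer than $k_m$ vectors per epoch. Then its output $x$ satisfies
$$\mu\|x-x^\star\|^2\ge4^{-J-1}\mathcal E^0 .$$
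This remains true if the server chooses the cohorts, and if all clients compute and upload without limit in every round.

The operators in Theorem 5.1 are discontinuous. At constant accuracy, continuity costs only a logarithm.

**Proposition 5.2.** Let $J=1$ and $\chi=2\lceil\log_2(2n+2)\rceil$. If (4) holds with $5000\chi$ in place of $5000$, then the operators can be taken Lipschitz continuous.

We can now match Corollary 4.2.

**Theorem 5.3.** Fix $\mu$, the parameters $L_m,\omega_m$, an i.i.d. sampling with marginals $p_m>0$, and $T\ge1$.

(a) Suppose that $L_m\le\sum_{j\ne m}L_j$ for all $m$, and that $T_*\ge320\lambda_{\max}\log(2M)$. Then there are an instance with $x^\star\ne0$ and compressors, satisfying Assumptions 1 and 3, for which every linear-span protocol has
$$\mu\,\mathbb E\|x^T-x^\star\|^2\ge\tfrac1{32}e^{-700T/T_*}\mathcal E^0 .$$

(b) If local work is limited as in Corollary 4.2 and $T_{\rm loc}\ge2$, the same conclusion holds with the bound $\frac12e^{-4T/T_{\rm loc}}\mathcal E^0$.

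The second condition in (a) holds for all sufficiently small $\mu$. Under the conditions of (a), and without limits on local work, the optimal number of rounds is therefore $\Theta(T_*\log\frac1\varepsilon)$ for all $\varepsilon\le10^{-3}$.

### 5.1 Sampling with Replacement (Multisampling)

Draw $C\le M$ clients independently from a distribution $\pi$, and let $S^t$ be the set of clients drawn.

**Corollary 5.4.** Let $\omega_m=\omega$ for all $m$. Put $\Sigma=\sum_m\sqrt{L_m/\mu}$ and
$$T_C:=(1+\omega)\Big(\frac{M+\Sigma}C+\max_m\sqrt{\frac{L_m}\mu}\Big)+\frac\Sigma{\sqrt C}+\sqrt\kappa .$$
Multisampling with
$$\pi_m=\frac1{2M}+\frac{\sqrt{L_m}}{2\sum_j\sqrt{L_j}}$$
has $T_*\le6T_C$. Every sampling with $\mathbb E|S^t|\le C$ has $T_*\ge T_C/5$.

Thus one explicit distribution is optimal, up to a constant, for all $C$ and $\omega$.

### 5.2 Uniform Sampling

Take equal $L_m$, equal $\omega_m$, $p_m=C/M$, $M\ge2$ and large $\kappa$. Then $T_{\rm down}=\sqrt{M\kappa/C}$ and $T_{\rm up}=(1+\omega)\sqrt{M\kappa}/C$, which gives the formula in the abstract.

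Compare two systems with the same $\lambda=\sqrt M$.

- With compression only ($C=M$ and $1+\omega=\sqrt M$), the complexity is $\Theta(\sqrt\kappa\log\frac1\varepsilon)$.
- With sampling only ($C=\sqrt M$ and $\omega=0$), it is $\Theta(M^{1/4}\sqrt\kappa\log\frac1\varepsilon)$.

This answers the question of Section 2. If each client is limited to $K$ local steps and $1+\omega\le C$, the optimal complexity gains one further term, $\frac\kappa K\log\frac1\varepsilon$.

## 6 Scope

The results are theoretical, and the constants are not optimized. The lower bounds concern linear-span protocols.

The instances behind $T_{\rm up}$ and $T_{\rm loc}$ are affine and cocoercive. The instance behind $T_{\rm down}$ uses the freedom to be non-monotone, and Proposition 5.2 gives no useful bound on its Lipschitz constant. We do not claim that $T_{\rm down}$ is necessary for monotone operators. For gradients, we do not improve on the momentum methods of Section 1.

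We also do not know whether the last term in $\bar T$ is necessary when it dominates.

# Supplementary Materials

## A Basic Inequalities

**Cauchy–Schwarz.** For positive weights $r_m$,
$$\Big(\sum_m\|a_m\|\Big)^2\le\Big(\sum_m\frac1{r_m}\Big)\sum_mr_m\|a_m\|^2. \tag{5}$$

**Samplings.** For independent sampling, the variance in Assumption 2 equals $\sum_m(1/p_m-1)\|a_m\|^2$. For uniform cohorts it is at most $\frac{M(M-C)}{C(M-1)}\sum_m\|a_m\|^2$.

For Multisampling, let $Z=\sum_{m\in S}a_m/p_m$, and let $Z_i$ be the same sum with draw $i$ deleted. The Efron–Stein inequality bounds the variance of $Z$ by
$$\sum_{i=1}^C\mathbb E\|Z-Z_i\|^2=\sum_m\Pr(m\text{ is drawn exactly once})\frac{\|a_m\|^2}{p_m^2}\le\sum_m\frac{\|a_m\|^2}{p_m}.$$

**The class of Zhang et al. (2024).** They solve $\frac1M\sum_mF_m(x^\star)=0$. With $a=F_m(y)-F_m(x^\star)$ and $b=y-x^\star$, their assumptions can be written as $\langle a,b\rangle\ge2\mu\|b\|^2$ and $\|a\|^2\le\ell\langle a,b\rangle$. These imply
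$$\|a-\mu b\|^2\le\|a\|^2\le2\ell\langle a-\mu b,b\rangle .$$
Hence $G_m=(F_m-\mu\,\mathrm{Id})/M$ satisfies (3) with $L_m=2\ell/M$.

## B Analysis of 5GCS-2D

### B.1 Proof of Theorem 4.1

Subtract $x^\star$ from all primal points, $u_m^\star$ from $G_m,u_m,w_m$, and $\sum_mu_m^\star=-\mu x^\star$ from $g$. The update rules do not change. So we may assume $x^\star=0$ and $u_m^\star=0$.

Fix a round and condition on the past. We drop $t$ and mark new values by $+$. For the analysis, define $\bar u_m$ and $\zeta_m$ for every client, whether or not it is sampled. Put
$$d_m=\bar u_m-w_m,\qquad\Delta_m=\bar u_m-u_m,\qquad\delta_m=\frac{\zeta_m-c_m\Delta_m}{8r_m}.$$
These vectors are determined by the past. In Steps 1 and 2 we also drop $m$.

**Step 1: Local Training.** Inequality (3) gives $\langle a_k,\hat x-z_k\rangle\ge\|a_k\|^2/L$. Substituting $a_k=w+\frac L2(s_k-z_k)$ on the right below,
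$$2\langle\hat x,a_k\rangle\ge2\langle z_k,a_k\rangle+\frac2L\|a_k\|^2=2\langle s_k,w\rangle+\frac2L\|w\|^2+\frac L2\big(\|s_k\|^2-\|z_k\|^2\big).$$
Define
$$\mathcal D=\|s_{K-1}\|^2+\frac1K\sum_{k\le K-2}\|s_k\|^2 .$$
Since $z_0=0$ and $1-(1-1/K)^2\ge1/K$, we have $\sum_k(\|s_k\|^2-\|z_k\|^2)\ge\mathcal D$.

Convexity gives $\|\zeta\|^2\le\mathcal D$. Moreover,
$$rd=\sum_k(s_k-z_k)=s_{K-1}+\frac1K\sum_{k\le K-2}s_k .$$
The weights on the right sum to at most $2$, so $r^2\|d\|^2\le2\mathcal D$. Averaging the first inequality over $k$ therefore yields
$$2\langle\hat x,\bar u\rangle\ge2\langle\zeta,w\rangle+\frac2L\|w\|^2+\frac1{2r}\|\zeta\|^2+\frac r4\|d\|^2. \tag{6}$$

**Step 2: The two duals.** Let $E=\frac{8r}p\|w\|^2+c\lambda\|u\|^2$. The client updates with probability $p$, and $\mathbb E\|\mathcal Q(\Delta)\|^2\le(1+\omega)\|\Delta\|^2$. Using $w-u=\Delta-d$,
$$\begin{aligned}\mathbb EE^+-E&\le2\langle\zeta-c\Delta,w\rangle+8r\|\delta\|^2+2c\langle\Delta,u\rangle+c\|\Delta\|^2\\&=2\langle\zeta,w\rangle+8r\|\delta\|^2-c\|\Delta\|^2+2c\langle\Delta,d\rangle .\end{aligned}$$
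The condition $K\ge832\gamma\lambda L$ means that $c\le r/32$. Hence
$$16r\|\delta\|^2\le\frac1{2r}\|\zeta\|^2+\frac c{64}\|\Delta\|^2,\qquad2c\langle\Delta,d\rangle\le\frac c4\|\Delta\|^2+\frac r8\|d\|^2 .$$
Combining these with (6),
$$\mathbb EE^+-E\le2\langle\hat x,\bar u\rangle-\frac2L\|w\|^2-\frac r8\|d\|^2-8r\|\delta\|^2-\frac c2\|\Delta\|^2 .$$

The definition of $\rho$ gives $8r\rho/p\le1/L$ and $3\rho c\lambda\le\min\{1/L,c/4\}$. Since $u=w+d-\Delta$, it follows that
$$\rho E\le\frac2L\|w\|^2+\frac r{16}\|d\|^2+\frac c4\|\Delta\|^2 .$$
Adding the last two displays, we obtain
$$\mathbb EE^+\le(1-\rho)E+2\langle\hat x,\bar u\rangle-\frac r{16}\|d\|^2-8r\|\delta\|^2-\frac c4\|\Delta\|^2. \tag{7}$$

**Step 3: The server.** Let $\xi=g^+-\sum_m\bar u_m$. By Assumptions 2 and 3, $\mathbb E\xi=0$ and
$$\mathbb E\|\xi\|^2\le\sum_m\frac{\|\Delta_m\|^2}{p_m}+\sum_m\frac{\omega_m\|\Delta_m\|^2}{p_m}=\sum_m\lambda_m\|\Delta_m\|^2 .$$
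The primal update can be written as $x^+=x-\gamma(g^++\mu\hat x)$. Therefore
$$\frac1\gamma\|x^+\|^2=\frac1\gamma\|x\|^2-2\langle g^+,\hat x\rangle-2\mu\|\hat x\|^2-\frac1\gamma\|x-\hat x\|^2+\gamma\|g^+-g\|^2 .$$
By (5),
$$2\mu\|\hat x\|^2+\frac1\gamma\|x-\hat x\|^2\ge\Big(\gamma+\frac1{2\mu}\Big)^{-1}\|x\|^2\ge\frac\rho\gamma\|x\|^2 .$$
Taking expectations,
$$\frac1\gamma\mathbb E\|x^+\|^2\le\frac{1-\rho}\gamma\|x\|^2-2\sum_m\langle\hat x,\bar u_m\rangle+\gamma\,\mathbb E\|g^+-g\|^2. \tag{8}$$

Let $b=g-\sum_mw_m$ and $D=\sum_md_m$. Then
$$g^+-g=\xi+D-b,\qquad b^+=\xi+D-\sum_{m\in S}\delta_m .$$
The first hypothesis of the theorem says that $\gamma\sum_m1/r_m\le1/224$. Using (5) and $13\gamma\lambda_m=c_m/4$,
$$\begin{aligned}\gamma\mathbb E\|g^+-g\|^2+4\gamma\mathbb E\|b^+\|^2&\le2\gamma\|b\|^2+13\gamma\mathbb E\|\xi\|^2+14\gamma\|D\|^2+12\gamma\Big(\sum_m\|\delta_m\|\Big)^2\\&\le2\gamma\|b\|^2+\sum_m\Big(\frac{c_m}4\|\Delta_m\|^2+\frac{r_m}{16}\|d_m\|^2+r_m\|\delta_m\|^2\Big).\end{aligned}\tag{9}$$

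Add (8), (9), and (7) for all $m$. The inner products cancel, and the negative terms of (7) absorb the sum in (9). Since $\rho\le1/2$, we get $\mathbb E\Psi^+\le(1-\rho)\Psi$. ∎

### B.2 Proof of Corollary 4.2

We have $832\gamma\lambda_mL_m=\lambda_mL_m/(\mu\bar T)$. This is at most $\bar K_m$ by the definition of $\bar T$. It is at most $p_m\bar T$ because $\lambda_mL_m/(p_m\mu)\le T_{\rm up}^2$. Also,
$$\sum_m\frac{L_m}{K_m}\le\mu T_{\rm loc}+\frac{\mu T_{\rm down}^2}{\bar T}\le2\mu\bar T .$$
So Theorem 4.1 applies.

Next, $16K_m/p_m\le32\bar T$ and $156\gamma\lambda_m^2L_m\le\bar T$. Hence $1/\rho=1+416\bar T\le417\bar T$.

The same bounds give $8r_m/p_m+c_m\lambda_m\le33\bar T/L_m$, so $\Psi^0\le832\bar T\mathcal E^0$. The claim follows from $\Psi^T\ge832\bar T\mu\|x^T-x^\star\|^2$. ∎

### B.3 Proof of Corollary 4.3

Run Algorithm 1 with full participation and the compressors $v\mapsto\mathbf 1\{m\in S^t\}\mathcal Q_m(v)/p_m$. They are independent and unbiased, with variance parameter $\lambda_m-1$.

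An absent client's message is zero, so the server needs nothing from it. The client can perform the missed local updates when it returns. Corollary 4.2 now applies with $T_{\rm down}=\sqrt\kappa$ and with $\lambda_m$ unchanged. ∎

## C Rounds and Downloads

### C.1 Proof of Theorem 5.1

The solution is spread along a chain of coordinates. A client exposes the next coordinate only in combination with a noisy observation of its own $u_m^\star$. This is compatible with (3) as long as few observations have been exposed.

Each answer also carries a small tag in a direction of its own. The tags tell a fixed operator from which earlier answers a query was built. We will see that each downloaded vector unlocks at most one observation.

**Step 1: Parameters.** Let $\nu_m=(2k_m)^{-1/2}$, and order the clients so that $L_m\nu_m$ is nonincreasing. Consider the pairings $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$. Their second members together cover $\{2,\dots,M\}$. By (4), the second members $j$ of one of these pairings satisfy
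$$\sum_j\frac{L_j}{k_j}\ge\frac14\sum_m\frac{L_m}{k_m}\ge1250\mu n .$$
Fix that pairing. Unpaired clients get $G_m=0$ and never produce a new vector. Below, all clients are paired.

For a pair $(j-1,j)$ and for both $m\in\{j-1,j\}$, set
$$\sigma_m=\frac{\alpha L_j\nu_j}{25\sqrt n},\qquad\beta_m=\frac{\sigma_m\nu_m}{25\sqrt n}.$$
At $\alpha=1$, the second members alone give $\sum_m\beta_m\ge\mu$. Choose $\alpha\in(0,1]$ so that $\sum_m\beta_m=\mu$. The ordering gives $\sigma_m\le L_m\nu_m/(25\sqrt n)$. Hence $\sigma_m^2/L_m\le\beta_m\le L_m$, and so
$$\frac{\sigma_m^2+\beta_m^2}{L_m}\le2\beta_m. \tag{10}$$

**Step 2: The solution.** Call a positive integer $t$ a *level*, and call $i(t)=\lceil t/n\rceil$ its epoch. Take the following mutually orthonormal vectors:

- $e_t$, for $t\le(J+1)n$;
- $h_{m,t}$, for every client $m$ and every $t\le Jn$;
- one vector for every pair and every epoch $i\le J$.

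Let $\phi_{m,i}$ be the last vector for the first member of the pair, and its negative for the second. Define
$$x^\star=\frac1{\sqrt n}\sum_{t=1}^{(J+1)n}2^{-i(t)}e_t,\qquad u_m^\star=\sigma_m\sum_{i=1}^J2^{-i}\phi_{m,i}-\beta_mx^\star,\qquad f_{m,t}=\nu_m\phi_{m,i(t)}+h_{m,t}.$$
Then $\mu x^\star+\sum_mu_m^\star=0$. Since $\sum_{i\ge1}4^{-i}=1/3$, inequality (10) gives $\mathcal E^0\le\mu$.

**Step 3: The answers.** A *label* is a triple $\ell=(m,t,A)$ with *owner* $m$ and level $t\le Jn$, subject to two conditions:

- $A$ is a set of pairs $(j,s)$, where $j$ is a client, $s<t$ and $i(s)=i(t)$;
- the set $A^+=A\cup\{(m,t)\}$ has at most $k_j$ elements with first entry $j$, for every $j$.

Let $W_\ell$ be the span of:

- the vectors $e_s$ with $s<t$;
- all vectors $\phi$ and $h$ from epochs before $i(t)$;
- the vectors $f_a$ with $a\in A$;
- the vector $e_t-f_{m,t}$.

There are finitely many labels. Add a new orthonormal *tag* $\tau_\ell$ for each, and let $\mathcal T$ be the span of the tags. With $P_\ell$ the orthogonal projection onto $W_\ell$, put
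$$v_\ell=P_\ell u_m^\star+\eta\,\tau_\ell ,$$
where $\eta>0$ is chosen below.

Call $v$ *admissible* for $m$ at $y$ if
$$\langle v-u_m^\star,y-x^\star\rangle\ge\|v-u_m^\star\|^2/L_m .$$
The vector $u_m^\star$ is always admissible. By comparing quadratic terms, we can fix $R$ such that $\frac{L_m}2y$ is admissible for every $m$ whenever $\|y\|>R$.

**Lemma C.1.** If $\eta$ is small enough, then every $v_\ell$ is admissible for its owner at every $y$ with $\|y\|\le2R$ and $\operatorname{dist}(y,W_\ell\oplus\mathcal T)\le2\eta$.

*Proof.* Let $\ell=(m,t,A)$. Write $i=i(t)$, $P=P_\ell$ and $P^\perp=\mathrm{Id}-P$.

For $a\in A$, let $b_a=\langle f_a,\phi_{m,i}\rangle$, and let $B=\sum_ab_a^2$. Only $m$ and its partner contribute to $B$, each at most $1/2$. So $B\le1$.

Within this pair, $\langle f_a,f_{a'}\rangle=b_ab_{a'}+\mathbf 1\{a=a'\}$. Vectors from different pairs are orthogonal. Hence the component of $f_{m,t}$ orthogonal to all $f_a$, $a\in A$, is
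$$\bar f=f_{m,t}-\frac{\nu_m}{1+B}\sum_{a\in A}b_af_a .$$
It satisfies
$$\langle\bar f,\phi_{m,i}\rangle=\frac{\nu_m}{1+B}\ge\frac{\nu_m}2,\qquad\|\bar f\|^2\le\|f_{m,t}\|^2\le\frac32 .$$

The space $W_\ell$ is the orthogonal sum of $\operatorname{span}\{e_s:s<t\}$, a subspace orthogonal to $x^\star$, and the line through $e_t-\bar f$. Therefore
$$Px^\star=\sum_{s<t}\frac{2^{-i(s)}}{\sqrt n}e_s+\frac{2^{-i}}{\sqrt n}\cdot\frac{e_t-\bar f}{1+\|\bar f\|^2}.$$
Since $W_\ell$ contains the components of $x^\star$ and $u_m^\star$ from earlier epochs, (10) gives
$$\|P^\perp x^\star\|^2\le\tfrac43\,4^{-i},\qquad\|P^\perp u_m^\star\|^2/L_m\le\tfrac83\beta_m4^{-i}.$$
The vectors $\phi$ are orthogonal to $x^\star$, so
$$\langle P^\perp u_m^\star,x^\star\rangle=\frac{\sigma_m4^{-i}\langle\bar f,\phi_{m,i}\rangle}{\sqrt n\,(1+\|\bar f\|^2)}-\beta_m\|P^\perp x^\star\|^2\ge\Big(5-\frac43\Big)\beta_m4^{-i}.$$

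Finally, $v_\ell-u_m^\star=\eta\tau_\ell-P^\perp u_m^\star$, and $P^\perp u_m^\star$ is orthogonal to $W_\ell\oplus\mathcal T$. Thus
$$\langle v_\ell-u_m^\star,y-x^\star\rangle-\frac{\|v_\ell-u_m^\star\|^2}{L_m}\ge\beta_m4^{-i}-2\eta\|u_m^\star\|-2\eta R-\frac{\eta^2}{L_m}.$$
For small $\eta$, this is positive for all labels. ∎

**Step 4: The operators.** Let $\Lambda(y)=\{\ell:\langle y,\tau_\ell\rangle\ne0\}$. Let $\operatorname{top}_m(y)$ be the largest level of a label in $\Lambda(y)$ not owned by $m$. Let $\operatorname{own}_m(y)$ be the largest level of one owned by $m$. An empty maximum is $0$. Put
$$t=\max\{1+\operatorname{top}_m(y),\ \operatorname{own}_m(y)\}.$$

Form $A$ as follows. Take the union of the sets $A^+$ of all labels in $\Lambda(y)$, keep the elements from epoch $i(t)$, and remove $(m,t)$. Every remaining element has level below $t$.

Set $\ell_m(y)=(m,t,A)$ if this triple is a label. Otherwise set $\ell_m(y)=(m,\,n\,i(t)+1,\,\emptyset)$, which moves to the next epoch.

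Whenever $\ell_m(y)$ is a label,
$$W_{\ell'}\subseteq W_{\ell_m(y)}\qquad\text{for every }\ell'\in\Lambda(y). \tag{11}$$
This is immediate if $\ell'$ belongs to an earlier epoch than $\ell_m(y)$. Otherwise $\ell_m(y)=(m,t,A)$, and $\ell'=(j,s,A')$ has $A'\subseteq A$. Then either $(j,s)=(m,t)$, or $s<t$ and $(j,s)\in A$. In both cases all generators of $W_{\ell'}$ lie in $W_{\ell_m(y)}$.

Define
$$G_m(y)=\begin{cases}\frac{L_m}2y&\text{if }\|y\|>R,\\[2pt] v_\ell&\text{if }\|y\|\le R,\ \ell=\ell_m(y)\text{ is a label, and }y\in W_\ell\oplus\mathcal T,\\[2pt] u_m^\star&\text{otherwise.}\end{cases} \tag{12}$$
Every value is admissible. At $y=x^\star$, admissibility forces $G_m(x^\star)=u_m^\star$. So Assumption 1 holds.

**Step 5: Counting downloads.** Fix an execution, and number its rounds $1,\dots,Jn$. Let $V_{m,i}$ be the span of the vectors that $m$ receives during epoch $i$. Define
$$N_{m,i}=\{(i-1)n+1\}\cup\{1+\operatorname{top}_m(y):y\in V_{m,i},\ \operatorname{top}_m(y)>(i-1)n\}.$$
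Vectors with distinct positive values of $\operatorname{top}_m$ are linearly independent. Indeed, in any such family, the vector with the largest value has a tag coordinate that the others lack. Hence
$$|N_{m,i}|\le1+\dim V_{m,i}\le k_m .$$

We prove three statements by induction over the operations of the execution. During round $r$, with $i=i(r)$:

1. Every vector held by anyone is a combination of vectors $v_\ell$ of level at most $r$.
2. If such a label lies in epoch $i$, then every $(j,s)$ in its set $A^+$ has $s\in N_{j,i}$.
3. Every vector held by client $m$ is a combination of its received vectors and of vectors $v_\ell$ owned by $m$.

These statements are preserved by linear combinations, by communication, and by the start of a new round. So consider an evaluation $G_m(y)$.

Because the tags are orthonormal, $\Lambda(y)$ is exactly the set of labels with nonzero coefficient in $y$. Received vectors were formed from earlier rounds, so they involve only levels below $r$. By statements 1 and 3, the level $t$ of Step 4 is at most $r$. There are two cases.

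- Suppose $i(t)<i$. Then $\ell_m(y)$ is either a label from an earlier epoch or the label $(m,(i-1)n+1,\emptyset)$. Both are consistent with statements 1 and 2.
- Suppose $i(t)=i$. If $t=\operatorname{own}_m(y)$, then $t\in N_{m,i}$ by statement 2. The same holds by definition if $t=(i-1)n+1$. Otherwise $t=1+\operatorname{top}_m(y)$ with $\operatorname{top}_m(y)>(i-1)n$. By statement 3, this value is determined by the part of $y$ received in epoch $i$, so again $t\in N_{m,i}$. Since $|N_{j,i}|\le k_j$ for all $j$, statement 2 shows that $(m,t,A)$ is a label, and this label satisfies statement 2.

In both cases, (11) gives $y\in W_{\ell_m(y)}\oplus\mathcal T$. So the third branch of (12) is never used. The answer is either a multiple of $y$ or $v_{\ell_m(y)}$, and the induction is complete.

By statement 1, the output is orthogonal to $e_t$ for all $t>Jn$. Therefore $\|x-x^\star\|^2\ge4^{-J-1}$. Since $\mathcal E^0\le\mu$, the theorem follows. ∎

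### C.2 Proof of Proposition 5.2

Carry out Steps 1–3 with $J=1$ and with $\chi k_m$ in place of $k_m$.

For $\theta>0$, let $\Lambda^\theta(y)=\{\ell:|\langle y,\tau_\ell\rangle|>\theta\}$. Define $\operatorname{top}_m^\theta$ and $\operatorname{own}_m^\theta$ from this set. Fix $\theta$ such that
$$\frac{2\theta}\eta\sum_\ell\|v_\ell\|\le\eta .$$

Consider square matrices of order at most $n$ whose entries are at most $2R$, and whose diagonal entries are at least $\theta$, in absolute value. By compactness, there is $\theta'\in(0,\theta)$ such that any such matrix is nonsingular if its entries above the diagonal are at most $2\theta'$ in absolute value.

For $s\in[1,2]$, consider the integer interval
$$I(y,s)=\big[\,1+\operatorname{top}_m^{s\theta}(y),\ 1+\operatorname{top}_m^{s\theta'}(y)\,\big].$$
Let $t^\circ(y,s)$ be its unique element divisible by the highest power of $2$. Define $G_m^s$ as in Step 4, with three changes:

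- use $t=\max\{t^\circ(y,s),\operatorname{own}_m^{s\theta}(y)\}$, and build $A$ from $\Lambda^{s\theta}(y)$;
- replace $R$ by $sR$;
- replace the test $y\in W_\ell\oplus\mathcal T$ by $\operatorname{dist}(y,W_\ell\oplus\mathcal T)\le s\eta$.

Set $G_m=\int_1^2G_m^s\,ds$. The admissible values at $y$ form a ball, so Lemma C.1 and convexity give Assumption 1.

**Continuity.** The branch and label used by $G_m^s(y)$ are determined by comparing finitely many Lipschitz functions of $y$ with $s$. Thus $y$ and $y'$ use the same branch and label, except for a set of $s$ of measure $\mathcal O(\|y-y'\|)$. All branches are Lipschitz and bounded on bounded sets, and $G_m(y)=\frac{L_m}2y$ for $\|y\|>2R$. Hence $G_m$ is Lipschitz.

**Counting levels.** Consider all $s\in[1,2]$, and all $y\in V_{m,1}$ whose coordinates on tags not owned by $m$ are at most $2R$ in absolute value. Redefine $N_{m,1}$ as the set of resulting values $t^\circ(y,s)$.

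Take pairwise disjoint intervals $I(y_1,s_1)<\dots<I(y_N,s_N)$ from this family, none containing $1$. Then $N\le n$. For each $b$, choose a label $\ell_b$ that attains $\operatorname{top}_m^{s_b\theta}(y_b)$. We have
$$|\langle y_b,\tau_{\ell_b}\rangle|>\theta,\qquad|\langle y_a,\tau_{\ell_b}\rangle|\le2\theta'\quad\text{for }a<b .$$
By the choice of $\theta'$, the $y_a$ are linearly independent. So $N\le k_m-1$.

For intervals, the largest size of a disjoint subfamily equals the smallest number of points meeting the whole family. Including the point $1$, at most $k_m$ integers therefore meet all our intervals.

Suppose an interval contains the integer $z$, and its point $t^\circ$ is an odd multiple of $2^j$. Then $t^\circ$ is the only multiple of $2^j$ in the interval. So it is $z$ rounded up or down to a multiple of $2^j$. This leaves at most $\chi$ possibilities for each $z$, and hence $|N_{m,1}|\le\chi k_m$.

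The induction of Step 5 now applies to each $s$. Indeed, $t^\circ\le1+\operatorname{top}_m(y)\le r$, and $t^\circ\in N_{m,1}$ whenever $\|y\|\le sR$. Inclusion (11) holds for the labels in $\Lambda^{s\theta}(y)$. By the choice of $\theta$, the other labels contribute a vector of norm at most $\eta$ to $y$. So the third branch is never used. Averaging over $s$ preserves statements 1–3, and the conclusion follows as before. ∎

## D Optimal Complexity

The first two constructions below adapt standard ones. We use Nesterov's (2004) chain, split between machines as in Arjevani and Shamir (2015) and slowed by random erasures as in He et al. (2023). We also use a shift operator, as in lower bounds for fixed-point iterations (Park and Ryu, 2022).

### D.1 Proof of Theorem 5.3

**Part (b).** Work in $L^2(0,\infty)$ with identity compressors. Let $h_m=1/\bar K_m$, and let $U_m$ be the right shift by $h_m$. Choose $\beta>0$ such that
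$$\sum_m\frac{L_m}2\big(e^{\beta h_m}-1\big)=\mu .$$
Then $\beta\le2/T_{\rm loc}\le1$. Set $x^\star(s)=e^{-\beta s}$ and
$$G_m(x)=\frac{L_m}2\big(x-U_mx-e^{\beta h_m}x^\star\mathbf 1_{[0,h_m)}\big).$$
Since $U_m$ is an isometry, $G_m$ is $1/L_m$-cocoercive. Moreover, $u_m^\star=-\frac{L_m}2(e^{\beta h_m}-1)x^\star$. So $x^\star$ solves (1), and $\mathcal E^0\le2\mu\|x^\star\|^2$.

An evaluation by client $m$ extends the support by at most $h_m$. After $T$ rounds, every known vector is therefore supported in $[0,T]$. This gives $\|x^T-x^\star\|^2\ge e^{-2\beta T}\|x^\star\|^2$, which proves (b).

**Part (a), first case.** Suppose that some $m$ has $\lambda_m\sqrt{L_m/\mu}\ge T_*/2$. The hypothesis on $T_*$ then gives $L_m\ge4\mu$.

In $\ell_2$, let $B_k=(e_k-e_{k+1})(e_k-e_{k+1})^\top$ for $k\ge1$. Put $L_{-m}=\sum_{j\ne m}L_j$ and
$$G_m(x)=\frac{L_m}2\Big((x_1-1)e_1+\sum_{k\text{ even}}B_kx\Big),\qquad G_j(x)=\frac{L_mL_j}{2L_{-m}}\sum_{k\text{ odd}}B_kx\quad(j\ne m).$$
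These are gradients of convex quadratics with the required smoothness constants.

The solution is $x_k^\star=q^k$, where $q\in[\frac12,1)$ solves $(1-q)^2=2\mu q/L_m$. Also,
$$\sum_j\frac{\|u_j^\star\|^2}{L_j}\le\frac{L_m}2\sum_{k\ge0}(q^k-q^{k+1})^2=\frac\mu q\|x^\star\|^2 .$$
Hence $\mathcal E^0\le3\mu\|x^\star\|^2$.

Let $\mathcal Q_m(v)$ equal $(1+\omega_m)v$ with probability $1/(1+\omega_m)$, and $0$ otherwise. Let the other compressors be the identity. Let $N$ count the rounds in which $m$ participates and its message survives.

By induction, the server and the other clients stay within the first $2N$ coordinates, and client $m$ stays within the first $2N+1$. Thus $\|x^T-x^\star\|^2\ge q^{4N}\|x^\star\|^2$.

We have $\mathbb EN=T/\lambda_m$ and $\log(1/q)\le(1-q)/\sqrt q=\sqrt{2\mu/L_m}$. Jensen's inequality gives
$$\mu\,\mathbb E\|x^T-x^\star\|^2\ge\tfrac13e^{-12T/T_*}\mathcal E^0 .$$

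**Part (a), second case.** Otherwise $T_*=T_{\rm down}$, and $L_m/p_m\le\lambda_m^2L_m<\mu T_*^2/4$ for every $m$. Use identity compressors, and set
$$n=\lfloor T_*/160\rfloor,\qquad k_m=\lceil2p_mn+\log(2M)\rceil,\qquad J=\lceil T/n\rceil .$$
Then $n\ge T_*/320$, so $p_mn\ge\log(2M)>1$. It follows that $2p_mn\le k_m\le4p_mn$. Consequently,
$$\sum_m\frac{L_m}{k_m}\ge\frac{\mu T_*^2}{4n}\ge5000\mu n,\qquad\max_m\frac{L_m}{k_m}\le\frac{\mu T_*^2}{8n}.$$
So (4) holds, and we take the instance of Theorem 5.1.

The number $X$ of participations of client $m$ in one epoch is binomial. Therefore
$$\Pr(X\ge k_m)\le e^{-k_m}\,\mathbb Ee^X\le e^{-k_m+(e-1)p_mn}\le\frac1{2M}.$$
A union bound over clients and the independence of epochs show that all download limits hold with probability at least $2^{-J}$. Padding the execution with idle rounds if necessary, Theorem 5.1 gives
$$\mu\,\mathbb E\|x^T-x^\star\|^2\ge\tfrac14\,8^{-J}\mathcal E^0\ge\tfrac1{32}\,8^{-320T/T_*}\mathcal E^0\ge\tfrac1{32}e^{-700T/T_*}\mathcal E^0 .\qquad∎$$

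### D.2 Proof of Corollary 5.4

For Multisampling, $p_m=1-(1-\pi_m)^C\ge\frac12\min\{1,C\pi_m\}$. Hence $1/p_m\le2+2/(C\pi_m)$. With the stated $\pi$, this gives
$$\lambda_{\max}\le6(1+\omega)\frac MC,\qquad T_{\rm up}\le(1+\omega)\Big(2\max_m\sqrt{\frac{L_m}\mu}+\frac{4\Sigma}C\Big),\qquad T_{\rm down}^2\le2\kappa+\frac{4\Sigma^2}C .$$
Therefore $T_*\le6T_C$.

Conversely, suppose that $\sum_mp_m\le C$. Then
$$\lambda_{\max}\ge(1+\omega)\frac MC,\qquad T_{\rm up}\ge(1+\omega)\max\Big\{\frac\Sigma C,\ \max_m\sqrt{\frac{L_m}\mu}\Big\}.$$
By Cauchy–Schwarz and $p_m\le1$, we also have $T_{\rm down}\ge\max\{\Sigma/\sqrt C,\sqrt\kappa\}$. Each of the five terms of $T_C$ is thus at most $T_*$. ∎
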